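# One Missing Value Makes Forest Learning NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many missing values the Chow-Liu algorithm can tolerate when they are marginalized exactly. We show that a single one makes it NP-hard to find a forest with the maximum posterior probability, the maximum likelihood, or the minimum description length. If the missing value has $M$ possibilities, then $M$ runs of the Chow-Liu algorithm reach the maximum posterior probability within a factor $M$, and the factor $M^{1-\epsilon}$ is NP-hard. For $p$ binary variables, one incomplete sample makes even a factor $e^{cp}$ NP-hard. We also give an exact algorithm whose running time has the form $p^{O(d)}$, where $d$ counts the ways of filling in the individual columns, and we prove that the order of this exponent is optimal under the exponential time hypothesis. On the statistical side, the posterior identifies a true tree whenever every pair of variables is jointly observed much more often than $\log n$ times in $n$ samples, and the order $\log n$ is sharp.

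## I. INTRODUCTION

Forests are among the few graphical models whose optimal structure can be found efficiently. Given a data frame with $n$ rows (samples) and $p$ columns (variables), Chow and Liu [1] maximize the likelihood by applying Kruskal's algorithm to the empirical mutual information. With modified weights, the same procedure minimizes the description length or maximizes the posterior probability [2], [3].

If some values are missing, the posterior probability of a forest is a sum over all completions of the frame. One may then search locally, as in Friedman's structural EM algorithm [4], or change the score so that each local term uses only the samples available to it [5]. Suzuki [3] proposed an $O(p^2)$ algorithm for incomplete data and drew two conclusions: for forests, missing values do not increase the cost of maximizing the posterior probability, and the maximizer may be inconsistent. However, the score maximized in [3] is a product over the edges, which differs from the sum over completions.

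In this paper, we keep the sum and ask how many missing values it takes to make the problem hard. One might expect a few to be harmless, because their completions can be listed and each completed frame can be solved by the Chow-Liu algorithm. We show that one missing value suffices. Moreover, for $m$ missing binary values, no algorithm runs in time $2^m$ times a polynomial unless FPT $=$ W[1].

To our knowledge, earlier hardness results either enlarge the class of graphs [6], [7] or hide much more of the data. The closest are those of Roch [8] and of Chor and Tuller [9] on maximum likelihood phylogenies, in which every internal vertex is missing in every sample.

We borrow several ideas. Conaty, Mauá, and de Campos [10] reduced the independent set problem to finding the mode of a mixture of product distributions, and Theorem 3 follows their idea. Srebro [7] used sample spaces with limited independence to realize prescribed marginals by data. Froese et al. [11] encoded cliques by Sidon sets in problems on zonotopes, and Theorem 5 uses this encoding. Our exact algorithm combines the inequality behind structural EM with the enumeration used in convex matroid optimization [12].

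Section II defines the scores and treats consistency. Section III gives the algorithms, and Section IV proves the matching lower bounds. Section V states what remains open.

## II. POSTERIOR PROBABILITY GIVEN INCOMPLETE DATA

Let $X^{(i)}$ take $\alpha(i)\ge2$ values, for $i\in V=\{1,\dots,p\}$. The size of a frame is $\ell:=np+\sum_i\alpha(i)$. Logarithms are natural, and $\mathbb E$ denotes expectation. A distribution $P$ and a forest with edge set $E$ define the distribution

$$P_E(x):=\prod_{i\in V}P(x_i)\prod_{\{i,j\}\in E}\frac{P(x_i,x_j)}{P(x_i)P(x_j)}.\tag{1}$$

The Bayes measure of a sequence of length $n$ over $\beta$ symbols, with counts $c(x)$, is

$$Q^n:=\frac{\Gamma(\beta a)}{\Gamma(n+\beta a)}\prod_x\frac{\Gamma(c(x)+a)}{\Gamma(a)}.$$

Applying it to columns and to pairs of columns of a complete frame, we obtain the score

$$R^n(E):=\prod_{i\in V}Q^n(i)\prod_{\{i,j\}\in E}\frac{Q^n(i,j)}{Q^n(i)Q^n(j)}.\tag{2}$$

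We take either $a=1/2$, as in [3], or $a=1/\beta$. The latter is the BDeu prior, for which (2) is exactly the marginal likelihood under Dirichlet priors [13]. The results hold for both choices unless stated otherwise.

For an incomplete frame, let $\Omega_i$ be the set of ways to fill in column $i$. A *completion* is an element $z$ of $\Omega:=\prod_i\Omega_i$. We define

$$M:=|\Omega|,\qquad d:=\sum_{i\in V}(|\Omega_i|-1),$$

so that $M\le2^d$. One missing value of $X^{(i)}$ gives $M=\alpha(i)$ and $d=M-1$. If $m$ binary values are missing in different columns, then $M=2^m$ and $d=m$.

Under the uniform prior over the forests, the posterior probability of $E$ is proportional to

$$R(E):=\sum_{z\in\Omega}R^n(E;z)=\sum_{z\in\Omega}\exp\Big\{f_0(z)+\sum_{e\in E}f_e(z)\Big\}.\tag{3}$$

Here $R^n(E;z)$ is (2) for the completed frame, $f_0(z)$ is the logarithm of its first product, and $f_e(z)$ is the logarithm of its factor for $e$. Thus $f_e(z)/n$ is the mutual information estimate $J^n$ of [3] for that frame.

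We also consider the maximum likelihood $L(E)$ of the observed values, taken over the distributions that factorize on $E$, and the MDL score

$$L(E)\prod_{\{i,j\}\in E}n^{-(\alpha(i)-1)(\alpha(j)-1)/2}.$$

In [3], the factor for $\{i,j\}$ is instead computed from the $n(i,j)$ rows in which both variables are observed. This ignores the dependence that a missing variable induces among its neighbors. The following proposition shows that the difference matters.

**Proposition 1.** Let $p$ be fixed. Suppose that the rows are drawn independently from a positive distribution that factorizes on a spanning tree $E_0$, with positive mutual information on each edge. Let the missing positions be fixed in advance, and let $\nu:=\min_{i\ne j}n(i,j)$.

1. If $\nu/\log n\to\infty$, then with probability one, $E_0$ is the unique maximizer of $R$ for all large $n$.
2. For $a=1/\beta$, there are such a source, a constant $c>0$, and missing positions with $\nu=\lfloor c\log n\rfloor$, for which the posterior probability of $E_0$ tends to zero in probability.

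The proof is in Appendix A. In Example 2 of [3], $\nu$ grows linearly and the algorithm of [3] selects a wrong forest. By part 1, that algorithm does not maximize (3). Part 2 shows that the true posterior can nevertheless fail, in a case where the estimator $K^n$ of [3] is consistent. For trees, this determines the scale at which the two separate, a question raised at the end of [3].

## III. FOREST LEARNING WITH FEW MISSING VALUES

Let $q_E(z):=R^n(E;z)/R(E)$. For any distribution $q$ on $\Omega$, we have

$$\sum_zq(z)\Big\{f_0(z)+\sum_{e\in E}f_e(z)\Big\}+H(q)=\log R(E)-D(q\|q_E).\tag{4}$$

Kruskal's algorithm with the weights $\sum_zq(z)f_e(z)$, accepting only positive weights, maximizes the left-hand side over $E$. We denote its output by $E(q)$. If $E^*$ maximizes $R$, then (4) gives

$$\log R(E(q))\ge\log R(E^*)-D(q\|q_{E^*}).\tag{5}$$

This suggests a form of multiple imputation. For each multiset of $s$ completions, we run the Chow-Liu algorithm with the weights averaged over the multiset. We keep the output with the largest $R$.

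**Theorem 1.** This procedure makes $\binom{M+s-1}{s}$ runs and obtains a forest $E$ with

$$R(E)\ge\frac{R(E^*)}{1+(M-1)/s}.$$

*Proof of Theorem 1:* Let $q$ be the empirical distribution of $s$ independent draws from $q_{E^*}$. By Jensen's inequality,

$$D(q\|q_{E^*})\le\log\sum_z\frac{q(z)^2}{q_{E^*}(z)}.$$

The expectation of the last sum is $1+(M-1)/s$. For some multiset the sum is at most its expectation, and (5) applies. ∎

Thus $M$ runs give the factor $M$, and $O(1/\epsilon)^M$ runs give the factor $1+\epsilon$ for $0<\epsilon\le1$.

For an exact solution, we observe that an edge with a complete endpoint depends on at most one incomplete column. Its average weight is therefore an affine function of the column marginals of $q$, which have $d$ free coordinates.

**Theorem 2.** A forest with the maximum posterior probability can be found in $p^{O(d)}\ell^{O(1)}$ bit operations.

*Proof of Theorem 2:* Each $R(E)$ is a ratio of integers below $2^B$, where $B\le M\ell^{O(1)}$. Two distinct values therefore have a ratio of at least $1+2^{-2B}$. We replace each $f_e$ by a dyadic approximation $\tilde f_e$ that depends on the same columns and has error at most $2^{-2B}/(8p)$. Every maximizer of the resulting score $\tilde R$ also maximizes $R$.

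Let $E^*$ maximize $\tilde R$, and let $q$ be the distribution $q_{E^*}$ for the rounded weights. Let $F$ be the set of edges of $E^*$ that join two incomplete columns. Start Kruskal's algorithm from $F$, and offer it the edges having a complete endpoint, with the weights $\sum_zq(z)\tilde f_e(z)$. The output has at least the total weight of $E^*$. By (4) for the rounded weights, it also maximizes $\tilde R$.

It remains to list all possible outputs. There are at most $d$ incomplete columns, and hence $p^{O(d)}$ choices of $F$. The offered weights are rational affine functions on $\mathbb R^d$. With a fixed rule for ties, the output depends only on $F$ and on the signs of the weights and their differences.

These $O(p^4)$ affine functions have $p^{O(d)}$ sign patterns. We list the patterns by adding the functions one at a time and testing feasibility by linear programming. Finally, we evaluate $R$ exactly on every output and keep the best. Since $M\le2^d$, the time is as claimed. ∎

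## IV. HARDNESS OF FOREST LEARNING FROM INCOMPLETE DATA

In this section, *score* means any of the three scores of Section II. We first describe a selection problem that a data frame can simulate.

An instance consists of an integer $k$ and $G$ *items*, each with two *options*. An option consists of an index in $\{1,\dots,k\}$, a sign, and a nonnegative integer cost. Let $C$ be the total cost of all the options. A *selection* $o$ chooses one option $(a_g,\sigma_g,c_g)$ for each item $g$. For $\eta\in\{2^{-5},2^{-6},\dots\}$, its value is

$$\Phi(o):=\Big(\frac{1-9\eta^2}{1-\eta^2}\Big)^{\sum_gc_g}\ \mathbb E\prod_{g=1}^G(1+\eta\sigma_gS_{a_g}).\tag{6}$$

We consider two distributions for $S=(S_1,\dots,S_k)$, writing $e_1,\dots,e_k$ for the unit vectors.

- **Case I:** $k$ is a power of two, and $S$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$. We set $\kappa:=1/k$.
- **Case II:** $S$ is uniform on $\{\pm1\}^k$. We set $\kappa:=1$.

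In both cases, $S$ and $-S$ have the same distribution, and $\mathbb ESS^T$ is $\kappa$ times the identity.

**Lemma 1.** Given an instance, $\eta$, and $0<\delta<1$, we can construct, in time polynomial in $k,G,C,1/\eta,1/\delta$, a frame in which each selection $o$ is represented by its own spanning tree $E_o$, such that the following hold.

1. In Case I, one variable takes $2k$ values and has one missing value. The other $2G$ variables are binary and complete. In Case II, there are $2G+2k+1$ binary variables and $k$ missing values, all in one row.
2. Every $E_o$ has a higher score than every forest that is not of this form.
3. $|\log\mathrm{score}(E_o)-\log\Phi(o)-A|\le\delta$, where $A$ does not depend on $o$.

The proof is in Appendix B. The complete rows make the trees $E_o$ tie, apart from the costs, and the incomplete row contributes the expectation in (6). By part 2, we may assume that any algorithm outputs one of the $E_o$, from which $o$ is read off.

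Our main result is that the factor $M$ in Theorem 1 is essentially optimal.

**Theorem 3.** For every $\epsilon>0$, it is NP-hard to find a forest whose score is within a factor $M^{1-\epsilon}$ of the maximum, even if exactly one value is missing and all the other variables are binary.

*Proof of Theorem 3:* For every $\epsilon'>0$, it is NP-hard to approximate the independence number $\alpha^*$ of a graph on $k$ vertices within $k^{1-\epsilon'}$ [14]. By adding vertices adjacent to all others, we may assume that $k$ is a power of two.

We use Case I with $\eta=1/32$, $\delta=1/2$, positive signs, and zero costs. Choose an integer $L=O(\log 2k)$ with $(1+\eta)^{L/2}\ge2k$. For each edge $\{a,b\}$ of the graph, we create $L$ items whose options have the indices $a$ and $b$. For each vertex $a$, we create $L(k-\deg a)$ items whose options both have the index $a$.

Exactly $Lk$ items can choose $a$. Suppose that $Lk-r_a$ of them do so. Then $\Phi':=2k(1+\eta)^{-Lk}\Phi$ satisfies

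$$\Phi'(o)=\sum_a(1+\eta)^{-r_a}+(1+\eta)^{-Lk}\sum_a(1-\eta)^{Lk-r_a}.$$

We can make $r_a=0$ on any independent set, so that $\max\Phi'\ge\alpha^*$. Conversely, $r_a+r_b\ge L$ on each edge. Hence $I(o):=\{a:r_a<L/2\}$ is independent, and the choice of $L$ gives $\Phi'(o)\le|I(o)|+1$.

By Lemma 1, a forest within a factor $\rho$ of the maximum yields $|I(o)|+1\ge\alpha^*/(e\rho)$. Either $I(o)$ or a single vertex is then an independent set of size at least $\alpha^*/(2e\rho)$. Since $M=2k$, the theorem follows. ∎

If the alphabets are bounded, Theorem 2 handles any fixed number of missing values in polynomial time. One incomplete row, however, is still enough for hardness.

**Theorem 4.** There is a constant $c>0$ such that it is NP-hard to find a forest whose score is within a factor $e^{cp}$ of the maximum, even if all variables are binary and only one row is incomplete.

Equivalently, it is NP-hard to come within $cp$ nats of the minimum description length.

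*Proof of Theorem 4:* It is NP-hard to approximate MAX-2SAT within any constant ratio larger than $21/22$ [15]. Consider a formula with $G_0$ clauses and $k\le2G_0$ variables. Let $\mathrm{sat}(y)$ count the clauses satisfied by $y\in\{\pm1\}^k$, and let $\mathrm{OPT}\ge G_0/2$ be its maximum.

We use Case II with $\eta=1/32$, $\delta=1/2$, and zero costs. For each clause, we create $L$ items whose options are its two literals. With $\lambda:=\tanh^{-1}\eta$ and $u:=\sum_g\sigma_ge_{a_g}$, we have

$$\Phi'(o):=(1-\eta^2)^{-G/2}\Phi(o)=2^{-k}\sum_ye^{\lambda\langle u,y\rangle}.$$

Let $y_o$ be the vector of signs of $u$, with zeros treated as positive. Then

$$\log\Phi'(o)\le\lambda\langle u,y_o\rangle\le\lambda L\{2\,\mathrm{sat}(y_o)-G_0\}.$$

Selecting, where possible, a literal satisfied by an optimal assignment gives

$$\max\log\Phi'\ge\lambda L(2\,\mathrm{OPT}-G_0)-k\log2.$$

Since $p\le(2L+5)G_0$, a forest within $e^{cp}$ of the maximum satisfies

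$$2\lambda L\{\mathrm{OPT}-\mathrm{sat}(y_o)\}\le cp+k\log2+1\le\{c(2L+5)+3\}G_0.$$

For a large constant $L$ and a small constant $c$, this implies $\mathrm{sat}(y_o)\ge0.98\,\mathrm{OPT}$. ∎

Finally, we consider the exponent in Theorem 2. The exponential time hypothesis (ETH) states that 3SAT requires time exponential in the number of variables. It implies that the existence of a $k$-clique in a graph on $t$ vertices cannot be decided in time $f(k)t^{o(k)}$ for any computable $f$ [16].

**Theorem 5.** Finding a forest with the maximum score is W[1]-hard with the parameter $d$. Under ETH, it cannot be done in time $f(d)\ell^{o(d)}$ for any computable $f$. Both statements hold for frames with exactly one missing value, and for binary frames with one incomplete row.

*Proof of Theorem 5:* We reduce from the $k$-clique problem in three steps.

*Step 1: an integer program.* Label the vertex $i\in\{1,\dots,t\}$ by $s_i:=2ti^2+i$, and let $T:=s_t$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, and hence the multiset $\{i,j\}$.

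Let $\mathcal D$ consist of the vectors $e_a+e_b$ ($a\le b$) and $e_a-e_b$ ($a<b$) in $\mathbb R^k$. For $v\in\mathcal D$, we define $\psi_v:\mathbb Z\to\{0,1\}$ by its zeros.

- For $v=2e_a$, the zeros are the numbers $2s_i$.
- For $v=e_a+e_b$ with $a<b$, they are the sums $s_i+s_j$ over the edges $\{i,j\}$ of the graph.
- For $v=e_a-e_b$, every integer is a zero.

Let $h_v(x):=(2k+2)x^2+\psi_v(x)$. For integers $x_v\in[-2T,2T]$, define

$$\Psi(x):=\Big\|\sum_{v\in\mathcal D}x_vv\Big\|^2-\sum_{v\in\mathcal D}h_v(x_v).$$

The matrix $\sum_vvv^T$ is $2k+2$ times the identity. Hence

$$\Big\|\sum_vx_vv\Big\|^2\le(2k+2)\sum_vx_v^2,$$

with equality if and only if there is a $y\in\mathbb R^k$ with $x_v=\langle y,v\rangle$ for all $v$. Thus $\Psi\le0$. The value zero is attained exactly when the $y_a$ can be chosen as labels of pairwise adjacent vertices, that is, when a $k$-clique exists.

*Step 2: items.* For each $v=e_a+\sigma e_b\in\mathcal D$, we create $4T$ items numbered $j=-2T+1,\dots,2T$. The first option has index $a$ and sign $+$. The second has index $b$ and sign $-\sigma$. The first cost minus the second is $h_v(j)-h_v(j-1)$, and the smaller cost is zero.

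Suppose that $2T+x_v$ of these items take their first option. They contribute $x_vv+2T(e_a-\sigma e_b)$ to $u:=\sum_g\sigma_ge_{a_g}$. We cancel the constant term by adding items with two identical options of zero cost. Since $h_v$ is convex on the integers, the least total cost for a given $x_v$ is $h_v(x_v)$ plus a known constant. Therefore

$$\max_o\Big\{\|u\|^2-\sum_gc_g\Big\}=\max_x\Psi(x)+\text{a known constant}.\tag{7}$$

*Step 3: the frame.* In Case I, we first increase $k$ to a power of two by adding unused indices. In both cases, we replace each item by $J:=16/\kappa$ copies. For the new instance, let

$$W(o):=\|u\|^2-J\sum_gc_g.$$

This integer is a convex function of the numbers of copies that take their first option. Its maximum is therefore attained when all copies of each item agree, and it equals $J^2$ times (7).

We expand (6) in $\eta$. The odd terms vanish by the symmetry of $S$, and the quadratic term of the expectation is $\kappa\eta^2(\|u\|^2-G)/2$. For $\eta G\le1/2$, this gives

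$$\log\Phi(o)=\frac{\kappa\eta^2}{2}\{W(o)-G\}+O\big(\eta^4(G^4+C)\big).$$

Choose an inverse polynomial $\eta$ for which the remainder is at most $\delta:=\kappa\eta^2/16$ in absolute value, and apply Lemma 1. The total error for each selection is at most $\kappa\eta^2/8$, whereas a unit of $W$ contributes $\kappa\eta^2/2$. An optimal forest thus maximizes $W$ and decides the clique problem. The frame has size polynomial in $t$, and $d$ is at most four times the clique size. ∎

## V. CONCLUDING REMARKS

When the missing values are marginalized exactly, both conclusions of [3] change:

1. Maximizing the posterior probability is NP-hard with one missing value. The approximation factor $M$ and the exponent $O(d)$ are essentially optimal.
2. The maximizer is consistent for a true tree whenever $\nu/\log n\to\infty$, and it can fail when $\nu$ has order $\log n$.

With one missing value, summation is easier than maximization. The sum of $R(E)$ over all spanning trees requires only $M$ determinants, by the matrix-tree formula used in [17].

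Our lower bounds concern worst-case frames, and Theorem 3 needs a growing alphabet, as Theorem 2 shows it must. One case remains open. If $m$ binary values are missing in the same column, the exponent in Theorem 2 is $O(2^m)$. We do not know whether it can be made polynomial in $m$.

## APPENDIX A: PROOF OF PROPOSITION 1

Let $P$ be the source. Group the rows by their observed set $B$, and let $n_B$ and $\hat P_B$ be the size and the empirical distribution of each group. The log-likelihood of a distribution $P'$ is

$$\text{const}-\sum_Bn_BD(\hat P_B\|P'_B).\tag{8}$$

*Part 1.* By Stirling's formula, $R^n(E;z)$ is within a factor $n^{O(1)}$ of the maximum likelihood of the completed frame, uniformly in $z$. The sum of these maxima over $z$ is at least $L(E)$. It is at most $n^{O(1)}L(E)$, because the maximizing distribution is determined by the counts and so takes only $n^{O(1)}$ values. Hence

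$$\log R(E)=\log L(E)+O(\log n).$$

By the method of types and the Borel-Cantelli lemma, $\sum_Bn_BD(\hat P_B\|P_B)=O(\log n)$ with probability one.

Let $E\ne E_0$, and take $e\in E_0\setminus E$. Suppose that $P'$ factorizes on $E$ and has the same pair marginals as $P$. The ends of $e$ are dependent, so they are joined by a path in $E$. Some edge $e'$ of this path joins the two components of $E_0\setminus\{e\}$.

The data processing inequality for $P'$ gives $I(e')\ge I(e)$, where $I$ denotes mutual information. For $P$, it gives $I(e')<I(e)$, since a channel with positive entries strictly decreases positive mutual information. This is a contradiction.

By compactness, every $P'$ that factorizes on $E$ therefore has a pair marginal at least a fixed distance from that of $P$. This pair lies in a set $B$ with $n_B\ge2^{-p}\nu$, and for such sets $D(\hat P_B\|P_B)=O(\log n/\nu)\to0$. Pinsker's inequality and (8) now give

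$$\log R(E_0)-\log R(E)\ge c'\nu-O(\log n)\to\infty$$

for a constant $c'>0$.

*Part 2.* Let $P$ be the distribution of six uniform $\pm1$ variables on the star $E_0$ with center 6 and edge correlations $\rho_1=\dots=\rho_4=1/2$, $\rho_5=1/4$. Let $\nu=\lfloor c\log n\rfloor$ rows be complete, and let the other rows cycle through the observed sets

$$\{6\},\ \{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5,1\}.$$

The five observed pairs have the correlations $1/4,1/4,1/4,1/8,1/8$. The same six marginals arise from the forest $E_1$ consisting of the isolated vertex 6 and the path $1,2,5,3,4$, with edge correlations $1/4,1/2,1/2,1/4$. The star has 11 parameters, and $E_1$ has 10.

Let $\Delta$ be the Euclidean distance between the six marginals of a candidate and those of $P$. By (8), the log-likelihood ratio of the incomplete rows against $P$ is at most $O_P(1)-c'n\Delta^2$. It is at least $-O_P(1)$ when $\Delta=O(n^{-1/2})$. The complete rows add at most $O(\nu)$ everywhere, and at least $-O(\nu)$ near the above distribution on $E_1$.

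On the star, $\Delta=0$ forces zero means and fixes the products $\rho_i\rho_j$ around a cycle of length five. Since the length is odd, there are exactly two solutions, $\pm\rho$. Both are interior points at which the Jacobian is nonsingular. Hence $\Delta$ is at least a constant times the distance to these two points.

The prior densities are positive and continuous in the interior. Integrating, we find that, relative to the likelihood of $P$,

$$R(E_0)\le n^{-11/2}e^{O(\nu)+O_P(1)},\qquad R(E_1)\ge n^{-5}e^{-O(\nu)-O_P(1)}.$$

For small $c$, the ratio $R(E_0)/R(E_1)$ tends to zero in probability. ∎

## APPENDIX B: PROOF OF LEMMA 1

*A distribution $P$.* We first define the *core* variables.

- In Case I, the core is a single variable $U=(U_1,\dots,U_k)$, uniform on $\{\pm e_1,\dots,\pm e_k\}$.
- In Case II, the core consists of $2k+1$ binary variables. The variables $H_0,\dots,H_k$ are independent uniform signs, and $U_a$ equals $H_{a-1}$ or $H_a$ according to an independent fair coin. We call $H_0,U_1,H_1,\dots,U_k,H_k$ the *core path*.

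Let $\pi(0)=3/4$, $\pi(1)=1/4$, $\varphi(0)=1$, and $\varphi(1)=-3$. Under $\pi$, the function $\varphi$ has mean 0 and variance 3.

Each option is given its own binary variable. Given the core, the items are independent. For an item whose options have the indices $a,a'$ and the signs $\sigma,\sigma'$, its two variables have the conditional distribution

$$\pi(x)\pi(x')\Big\{1+\tfrac14\varphi(x)\varphi(x')+\eta\sigma\varphi(x)U_a+\eta\sigma'\varphi(x')U_{a'}\Big\}.\tag{9}$$

The expression in braces is at least $1/8$. All probabilities in the pair marginals of $P$ are at least a constant times $1/k$.

*The optimal trees for $P$.* The *forced edges* are the edge between the two variables of each item and, in Case II, the edges of the core path. An *option edge* joins the variable of an option with index $a$ to $U$ in Case I, and to $U_a$ in Case II. Let $E_o$ consist of the forced edges and the option edges selected by $o$.

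We bound the mutual information of each pair. The function

$$\chi(t):=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}$$

satisfies $t^2/2\le\chi(t)\le t^2$ for $|t|\le1$. Put $\gamma:=3\kappa\eta^2/4$.

- A forced edge has mutual information at least $1/8$. On the core path the value is $\chi(1/2)$, and within an item Pinsker's inequality gives at least $\frac12(9/16)^2$.
- Any other pair in the core has at most $\chi(1/4)\le1/16$.
- Every option edge has exactly $\kappa\sum_x\pi(x)\chi(\eta\varphi(x))$, which lies in $[2\gamma,4\gamma]$. Note that $4\gamma<1/16$.
- Every remaining pair has at most $\gamma$. For variables of different items, the $\chi^2$-divergence from independence is $9\eta^4(\mathbb EU_aU_b)^2\le9\eta^4\kappa^2$. In Case II, a core variable other than $U_a$ has correlation at most $1/2$ with $U_a$, and its mutual information with an option of index $a$ is at most $3\eta^2/4$.

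Each $E_o$ is therefore a possible output of Kruskal's algorithm. In particular, it maximizes the integrand in

$$\sum_{e\in E}I(e)=\int_0^\infty|\{e\in E:I(e)>t\}|\,dt$$

for every $t$. A forest that lacks a forced edge loses at least one on $(1/16,1/8)$. A forest that has all the forced edges but is not an $E_o$ loses at least one on $(\gamma,2\gamma)$. Hence every other forest has a mutual information sum at least $\gamma$ below that of the $E_o$.

*Base rows.* We generate $P$ from independent seeds, one for each item and each core variable. Every variable depends on at most seven seeds. All the conditional probabilities are dyadic, so the seeds may be taken uniform on a field of characteristic two, whose size is polynomial and at least the number of seeds.

The values of a uniformly random polynomial of degree at most 13 at distinct points of this field are 14-wise independent. Using these values as seeds and listing all the polynomials, we obtain polynomially many rows whose empirical pair marginals are exactly those of $P$. We repeat the list to obtain $N$ *base rows*.

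Let $B(E)$ be the log score of the base rows, with the MDL penalty, if any, taken for the whole frame. The count tables of all the option edges agree up to a renaming of symbols. Consequently, $B(E_o)$ is exactly the same for all $o$. For every forest, Stirling's formula gives

$$B(E)=N\Big\{\sum_{e\in E}I(e)-\sum_{i\in V}H(i)\Big\}+O(pk\log n),\tag{10}$$

where $H(i)$ is the entropy of the $i$-th variable under $P$.

*Extra rows.* For each option, we append as many *blocks* of complete rows as its cost. In such a block, the variable of that option is 1, and the variables of all other options are 0. In Case I, a block has one row for each of the $2k$ values of $U$. In Case II, it has two rows, in which the core variables are all $+1$ and all $-1$, respectively.

We then append one incomplete row, in which the variables of all options are 0. In Case I, $U$ is missing. In Case II, $U_1,\dots,U_k$ are missing and $H_a=(-1)^a$.

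By (1) and (9), the probability of a complete row under $P_{E_o}$ is the product of three terms: a function of the core, a function of the option variables, and

$$\prod_g\{1+\eta\sigma_g\varphi(x_g)U_{a_g}\},$$

where $x_g$ is the value of the selected option's variable. Only the last term depends on $o$.

Over a block, item $g$ contributes $1-\eta^2\varphi(x_g)^2$. This is $1-9\eta^2$ if the block belongs to its selected option, and $1-\eta^2$ otherwise.

In the incomplete row, the function of the core is the same for all completions. This is clear in Case I. In Case II, it is proportional to

$$\prod_a(1+H_{a-1}U_a/2)(1+H_aU_a/2)=(3/4)^k.$$

Summing over the completions gives a constant times the expectation in (6). Thus, if $T(E)$ is the probability under $P_E$ of the observed values in the extra rows, then

$$T(E_o)=\text{const}\cdot\Phi(o).\tag{11}$$

*The scores.* Let $h$ be the number of extra rows, which does not depend on $N$. We claim that, for all forests and for $N$ larger than a constant times $k(h+k)$,

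$$\log\mathrm{score}(E)=B(E)+\log T(E)+O\big(phk(h+k)/N\big).\tag{12}$$

For the Bayes score, fix a completion. Appending a row multiplies (2) by the expression (1), with each marginal replaced by its predictive probability $(c(x)+a)/(n'+\beta a)$, where $n'$ is the number of preceding rows. Each predictive probability is within a factor $1+O(k(h+k)/N)$ of the corresponding marginal of $P$. There are at most $4ph$ such factors. Summing over the completions proves (12).

For the likelihood, $P_E$ maximizes the likelihood of the base rows, which gives the lower bound in (12). For the upper bound, $L(E)$ is at most the sum over $z$ of the maximum likelihoods of the completed frames. Each maximizer is (1) with the empirical marginals of that frame. It gives the base rows at most the probability that $P_E$ gives them, and its marginals are within the above factor of those of $P$. This proves (12) for $L$, and hence for the MDL score.

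Finally, $|\log T(E)|=O(ph\log2k)$ for every $E$. We choose a polynomially large $N$ such that the error in (12) is at most $\delta$ and $\gamma N$ dominates both $|\log T(E)|$ and the remainders in (10) and (12). The gap $\gamma$ then gives part 2, and (11) and (12) give part 3. Part 1 holds by construction. ∎
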